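# FINITE AUTOMATA FOR STOCHASTIC MODELS OF LEARNING: APPROXIMATION RATES UNIFORM IN TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event sequence of every Bush–Mosteller model in a stationary environment can be imitated by an $N$-state stochastic automaton with error $\exp(-cN^{2/d})$ per trial, uniformly in time. Here $d$ is the dimension of the set of behaviors. Zero probabilities and several ergodic sets are allowed, and the automaton has one recurrent class for each ergodic set. The rate is optimal, up to the constant $c$, if the limit behaviors affinely span the set of behaviors and the initial behavior is positive. For $m$ arbitrary contractions with coefficient $\alpha$ and Lipschitz probabilities we obtain the rate $N^{-1/d-1/D}$ up to logarithms, where $D=\log m/\log(1/\alpha)$. For $d=D$ this exponent is optimal in the worst case.

---

In a learning experiment a subject goes through a sequence of trials. On each trial it is shown a stimulus $\gamma\in\mathcal C$, answers with a reaction $\beta\in\mathcal R$, and receives an outcome $\sigma\in\mathcal S$. These sets are finite, and $|\mathcal R|\ge2$. The triple $\omega=(\gamma,\beta,\sigma)$ is the event of the trial. The subject's behavior is a stochastic matrix $x=(x(\beta|\gamma))$. The behaviors form a polytope $X$ of dimension $d=|\mathcal C|(|\mathcal R|-1)$, whose metric we scale to have diameter 1. We consider the models of Usachev [1] in a stationary environment:

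a) The event $\omega$ has probability $p_\omega(x)=p(\gamma)\,x(\beta|\gamma)\,p(\sigma|\gamma,\beta)$, where all $p(\gamma)>0$. The set $\Omega$ consists of the $m$ events with $p(\sigma|\gamma,\beta)>0$.

b) The event $\omega$ changes the behavior $x$ to $f_\omega x$, where $f_\omega:X\to X$ has Lipschitz constant at most $\alpha\in(0,1)$.

In a Bush–Mosteller model [2] the following also holds:

c) $f_\omega x=a_\omega x+(1-a_\omega)\lambda_\omega$, with $0<a_\omega\le\alpha$ and a limit behavior $\lambda_\omega\in X$.

The successive behaviors form a Markov chain $\xi(t)$. Let $P_x$ be the law of the event sequence when $\xi(0)=x$. For a word $w=\omega_1\dots\omega_n$ put $f_w=f_{\omega_n}\circ\dots\circ f_{\omega_1}$, and write $P_x(w)$ for the probability that the sequence begins with $w$.

By an *automaton* we mean a hidden Markov model. It has finitely many states, probabilities $Q(s;\omega,s')$ of emitting $\omega$ and passing from $s$ to $s'$, and an initial distribution $\pi_x$ for each $x$. If $A_x$ is the law of its output, its error is

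$$\operatorname{Err}(x)=\sup_{t\ge0,\ l\ge1}\ \frac1l\,\|P_x-A_x\|_{t,l},$$

where $\|\cdot\|_{t,l}$ is the $\ell^1$ distance between the laws of $(\omega_{t+1},\dots,\omega_{t+l})$. Let $\tilde\xi(t)=f_{\omega_1\dots\omega_t}x$ be the behavior computed from the output. The last $l$ events determine it to within $\alpha^l$. Hence the Kantorovich distance between the laws satisfies

$$W(\xi(t),\tilde\xi(t))\le l\operatorname{Err}(x)+2\alpha^l\quad\text{for all }t,l.\tag{1}$$

Theorem 4 of [1] concerns the automaton that remembers the last $k$ events of a Bush–Mosteller model. It asserts that absorbing sets are preserved and that, when there are none, the limiting distributions converge as $k\to\infty$. No rate is given. Rates for approximations by finite memory are studied in [3, 4], and automata that round the state to a grid in [5] (see also [6]). With $N$ states these two schemes locate the behavior to within $O(N^{-1/D})$ and $O(N^{-1/d})$ respectively, where

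$$D=\log m/\log(1/\alpha).$$

Certain Bush–Mosteller models are also limits of the finite stimulus-sampling models of Estes [7, 8]. Best approximation by a hidden Markov model of given size is considered in [9], and it is known that randomized memory can be smaller than deterministic memory [10].

Theorem 1 below shows that the exponents $1/d$ and $1/D$ can be added, and Theorem 2 gives cases in which their sum is optimal. Theorems 3 and 4 give the much faster optimal rate for Bush–Mosteller models. The letters $C,c$ denote positive constants that depend on the model but not on $N$.

We begin with a general chain. Let $(X,\rho)$ be a compact metric space of diameter at most 1 that has an $\eta$-net of at most $C\eta^{-d}$ points for every $\eta\le1$, where $d>0$. Let $m\ge2$ maps satisfy b), and let the $p_\omega\ge0$ be any functions with sum 1 and Lipschitz constant at most $L$, where $L\ge1$. Replacing the factors of $P_x(w)$ one at a time gives the total variation bound

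$$\|P_x-P_y\|\le C_1\rho(x,y),\qquad C_1=mL/(1-\alpha).\tag{2}$$

A nonempty closed set is *absorbing* if the chain cannot leave it. A minimal absorbing set is *ergodic*.

We use the following theorem of Norman ([11]; [12], Ch. 2–3). There are finitely many ergodic sets, and they are disjoint. Each is a finite union of disjoint closed classes $K_\kappa$, which the chain visits in cyclic order $\kappa\to\kappa+1$. Their number is the period of the set. There are probability measures $\mu_\kappa$ with supports $K_\kappa$, Lipschitz functions $H_\kappa$ equal to 1 on $K_\kappa$ and to 0 on all other classes, and $\theta<1$, such that the transition operator $U$ satisfies

$$\Big\|U^nu-\sum_\kappa\mu_{\kappa+n}(u)H_\kappa\Big\|_{\rm Lip}\le C\theta^n\|u\|_{\rm Lip}.\tag{3}$$

Here $\|u\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant. Put $K=\bigcup K_\kappa$.

**Theorem 1.** *Let $\varepsilon_N=N^{-1/d}(N/\log N)^{-1/D}$. For the chain just described and every large $N$ there is an automaton with at most $N$ states such that:*

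1) *$\operatorname{Err}(x)\le C\varepsilon_N\log N$ for all $x$.*
2) *Its recurrent classes correspond one-to-one to the ergodic sets of $\xi(t)$ and have the same periods.*
3) *If all $p_\omega$ are strictly positive, then $|\log(A_x(w)/P_x(w))|\le C\varepsilon_N|w|$ for all $x$ and $w$.*

The automaton rounds the behavior to a grid. It compensates for the rounding by occasionally choosing a block of future events in advance. The splitting of a law into a common part and a remainder goes back to Doeblin. The saving from guessing the future resembles that of nondeterministic automata for finite languages [13].

**Proof.** Take a large constant $C_0$. Put $h=C_0N^{-1/d}$, and let $k$ be the largest integer with $km^k\le N/C_0$. Then $\varepsilon:=h\alpha^k\le C\varepsilon_N$.

*Rounding.* Put $\eta=(1-\alpha)^2h/2$. Let $Z$ be a union of $\eta$-nets of $X$ and of each $K_\kappa$, with $|Z|\le Ch^{-d}$. If $\rho(x,K)\le\eta/(1-\alpha)$, let $[x]$ be a point of $Z\cap K$ nearest to $x$. Otherwise let it be a nearest point of $Z$. In both cases $\rho(x,[x])\le(1-\alpha)h$. For large $N$, $x\in K_\kappa$ implies $[x]\in K_\kappa$.

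For $z\in Z$ put $z_\omega=[f_\omega z]$ and

$$g_z(\omega_1\dots\omega_n)=\prod_{i=1}^n\big(p_{\omega_i}(f_{\omega_1\dots\omega_{i-1}}z)-Lh\alpha^{i-1}\big)_+ .$$

Comparison of the factors gives

$$g_z(w)\le P_x(w)\ \text{ if }\rho(x,z)\le h,\qquad g_z(\omega w)\ge g_z(\omega)g_{z_\omega}(w).\tag{4}$$

Summing over the last letter repeatedly gives $\sum_{|w|=n}g_z(w)\ge1-C_1h$ for every $n$. Put $M_z=\sum_{|w|=k}g_z(w)$. For $|w|=k$ and $v=\omega_1\dots\omega_{k+1}$ define the remainders

$$r_x(w)=P_x(w)-g_{[x]}(w),$$

$$r'_z(v)=g_z(\omega_1\dots\omega_k)\,p_{\omega_{k+1}}(f_{\omega_1\dots\omega_k}z)-g_z(\omega_1)\,g_{z_{\omega_1}}(\omega_2\dots\omega_{k+1}).$$

By (4) they are nonnegative, and $r'_z(v)>0$ whenever $g_z(v)>0$. Their sums are $1-M_{[x]}$ and $M_z-\sum_\omega g_z(\omega)M_{z_\omega}$. Both sums are at most $2C_1h$.

*The automaton.* Give a point $x$ the label $\kappa(x)=\kappa$ if $x\in K_\kappa$, and the label $*$ if $x\notin K$. For each word $w$ of length $k$ or $k+1$ and each label $\kappa$, choose if possible a point $x'$ with that label and with $P_{x'}(w)>0$. Put $y(w,\kappa)=f_wx'$.

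The states are the points of $Z$ and the triples $(w,i,\kappa)$, $0\le i<|w|$, for which $y(w,\kappa)$ is defined. There are at most $N$ of them if $C_0$ is large. The rules are as follows.

- The distribution $\pi_x$ gives mass $M_{[x]}$ to $[x]$ and mass $r_x(w)$ to $(w,0,\kappa(x))$.
- From $z$ the automaton emits $\omega$ and passes to $z_\omega$ with probability $g_z(\omega)M_{z_\omega}/M_z$. We call this a *plain step*. With probability $r'_z(v)/M_z$ it emits the first letter of $v$ and passes to $(v,1,\kappa(z))$.
- From $(w,i,\kappa)$ it emits letter $i+1$ of $w$ and passes to $(w,i+1,\kappa)$. After the last letter it passes instead to a state drawn from $\pi_{y(w,\kappa)}$.

Call a state *inner* if it is a point of $K$ or a triple with $\kappa\ne*$. An inner triple is assigned to the class $\kappa+i$. The automaton cannot leave the inner states, and each step advances the class by one.

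*The error of one step.* For a measure $G$ on sequences, let $wG$ be its image under prefixing $w$. Attach to each state $s$ a probability measure $G_s$. For $z\in Z$ it is

$$G_z=M_z^{-1}\sum_{|w|=k}g_z(w)\,wP_{f_wz}.$$

For $s=(w,i,\kappa)$ it is $w'P_{y(w,\kappa)}$, where $w'$ is the part of $w$ not yet emitted. Put

$$E_x=P_x-\sum_s\pi_x(s)G_s,\qquad \Delta_s=G_s-\sum_{\omega,s'}Q(s;\omega,s')\,\omega G_{s'} .$$

Since $P_x=\sum_{|w|=n}P_x(w)\,wP_{f_wx}$, we have

$$E_x=\sum_wg_{[x]}(w)\,w(P_{f_wx}-P_{f_w[x]})+\sum_wr_x(w)\,w(P_{f_wx}-P_{y(w,\kappa(x))}),$$

$$M_z\Delta_z=\sum_{\omega,w}g_z(\omega)g_{z_\omega}(w)\,\omega w(P_{f_{\omega w}z}-P_{f_wz_\omega})+\sum_vr'_z(v)\,v(P_{f_vz}-P_{y(v,\kappa(z))}).$$

For a triple, $\Delta_s=0$ unless a single letter $\omega$ remains, and then $\Delta_s=\omega E_{y(w,\kappa)}$.

In each formula the first sum has total weight at most 1 and distances at most $h\alpha^k$. The second has weight at most $2C_1h$ and distances at most $\alpha^k$. Thus every $\Delta_s$ has the form

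$$\sum_jb_j\,w_j(P_{y_j}-P_{y_j'}),\qquad b_j>0,\quad |w_j|=k+1,\quad\sum_jb_j\rho(y_j,y'_j)\le C\varepsilon .\tag{5}$$

The same holds for $E_x$, with words of length $k$. If $s$ is inner, then $y_j$ and $y'_j$ lie in the same class. Indeed, by (4) both are reached from one class along words of the same length that have positive probability.

Let $s_i$ be the successive states of the automaton and $\omega_i$ its output. Telescoping gives

$$P_x=E_x+\sum_{i=0}^{n-1}\mathbf E[\omega_1\dots\omega_i\Delta_{s_i}]+\mathbf E[\omega_1\dots\omega_nG_{s_n}].\tag{6}$$

The last term agrees with $A_x$ on the first $n$ events. The same identity, started from $G_z$, shows by (2) that the first $n$ outputs from the state $z$ have a law within $Cnh$ of that under $P_z$. Moreover, the first $n$ steps are all plain with probability at least $1-Cnh$. During plain steps with output $w$ the state stays within $h$ of $f_wz$.

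*Reaching the inner states.* Apply (3) to $u=\rho(\cdot,K)$ and choose $n\le C\log N$ with $U^nu\le\eta/4$. Start from $z\in Z$. With probability at least $1/2$, the first $n$ steps are plain and their output $w$ satisfies $\rho(f_wz,K)\le\eta$.

Suppose that this happens and that the first $n-1$ steps do not enter $K$. Each of their rounding errors is then at most $\eta$. The point to be rounded at step $n$ is therefore within $\eta+\alpha\eta/(1-\alpha)=\eta/(1-\alpha)$ of $K$, and it is rounded into $K$.

From a triple, the automaton reaches $Z$ within $k+1$ steps with probability at least $1/2$. Consequently the expected total time outside the inner states is at most $4(n+k+1)\le C\log N$.

*Assertion 1).* Let $F$ be a function of $l$ events with $|F|\le1$, and put $u(y)=\int F\,dP_y$. By (2), $\|u\|_{\rm Lip}\le C$. Integrate $F(\omega_{t+1},\dots,\omega_{t+l})$ against (6), with $n=t+l$.

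A summand of (5) that arises at time $i$ has a prefix of total length $i'=i+k+1$. It contributes zero if $i'\ge t+l$, and at most $C_1b_j\rho(y_j,y_j')$ if $t<i'<t+l$. If $i'\le t$, it contributes

$$b_j\big(U^{t-i'}u(y_j)-U^{t-i'}u(y'_j)\big).$$

By (3), this is at most $Cb_j\rho(y_j,y'_j)$ in absolute value. If $s_i$ is inner, the terms with $H_\kappa$ cancel and the bound gains the factor $\theta^{t-i'}$. Summing over $i$ gives $\|P_x-A_x\|_{t,l}\le C\varepsilon(l+\log N)$.

*Assertion 2).* The states that are not inner are transient. We show that two inner states of one class can reach a common state in the same number of steps.

After $k+1$ steps both can be in $Z$. Fix points $x_\kappa\in K_\kappa$ and a number $\eta_0\le1/(2C_1)$ smaller than the distances between classes. Apply (3) to a nonnegative Lipschitz function that equals 1 at the $x_\kappa$ and vanishes outside their $\eta_0$-neighborhoods. For some fixed $n$, the chain started anywhere in $K_\kappa$ is then within $\eta_0$ of $x_{\kappa+n}$ at time $n$ with probability at least $c$.

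For large $N$, therefore, $n$ plain steps can bring our two states to points $z,z'$ of one class with $\rho(z,z')\le2\eta_0+2h$. By (2) and (4),

$$\sum_{|v|=k+1}\min(g_z(v),g_{z'}(v))\ge1-C_1(\eta_0+3h)>0 .$$

So both points can pass to the same triple $(v,1,\kappa(z))$.

It follows that each ergodic set gives exactly one recurrent class. The period of this class is a multiple of the period $q$ of the set. It also divides $q$, because a recurrent state and its successor $q$ steps later can be brought together in equal times.

*Assertion 3).* If the $p_\omega$ are positive, their logarithms are Lipschitz. Hence $P_y\le e^{C\rho(y,y')}P_{y'}$ as measures, and $g_z(w)\ge(1-Ch)P_x(w)$ for $\rho(x,z)\le h$. This gives $r_x(w)\le ChP_x(w)$ and $r'_z(v)\le ChP_z(v)$. The formulas for the errors now yield $|E_x|\le C\varepsilon P_x$ and $|\Delta_s|\le C\varepsilon G_s$ as measures. Iterating these inequalities $|w|$ times proves 3). ∎

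**Theorem 2.** *For each of the following systems of maps and every large $N$, there are probabilities $p_\omega\ge1/(2m)$ with Lipschitz constant at most 1, and a point $x$, such that the stated bound holds for every automaton with at most $N$ states. The constants depend only on the maps.*

1) *Let $X=\{0,1\}^{\mathbb N}$, with $\rho(x,y)=\alpha^n$ when exactly $n$ initial digits agree, and let $f_0,f_1$ prefix a digit. Here $d=D$, and $\operatorname{Err}(x)\ge cN^{-2/d}/\log N$.*
2) *Let $X=[0,1]$ and $f_\omega x=\alpha x+(1-\alpha)\omega/(m-1)$ for $0\le\omega<m$, where $\alpha=m/q$, $m<q<m^2$, and $q$ is an integer coprime to $m$. Here $d=1<D$, and some word $w$ of length at most $C\log N$ satisfies $|A_x(w)/P_x(w)-1|\ge c(N\log N)^{-1-1/D}$.*

**Proof.** Fix any $x$. Take $p_0=1/m+\varepsilon\varphi$ and $p_1=1/m-\varepsilon\varphi$ with $|\varphi|\le1$, and let any other probabilities equal $1/m$. Then

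$$P_x(uw0)-P_x(uw1)=2\varepsilon\varphi(f_{uw}x)P_x(uw).\tag{7}$$

Below $\varepsilon|uw|\to0$, so $P_x(uw)=(1+o(1))m^{-|uw|}$. The matrix $B(u,w)=A_x(uw0)-A_x(uw1)$ factors through the state reached after $u$. It therefore has rank at most $N$, as in the classical rank bound of [14].

1\) Let $u,w$ run over the $M=2^j$ words of length $j$, and put $\varepsilon=\alpha^{2j}/4=M^{-2/d}/4$. A function $\varphi$ of the first $2j$ digits can make $\varphi(f_{uw}x)$ any matrix of signs.

We use the standard count of sign patterns. By Warren's theorem in the form given in [15], $n$ quadratic polynomials in $v\le n$ variables have at most $(16en/v)^v$ sign patterns, zeros included. So matrices of rank at most $N$ have at most $(8eM/N)^{2MN}$ patterns. This is less than $2^{M^2/10}$ if $M\ge CN$, and we take the least such $M$. Each pattern is within $M^2/4$ changes of at most $2^{0.82M^2}$ sign matrices.

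Some sign matrix therefore differs from every such pattern in at least $M^2/4$ places. For the corresponding $\varphi$, (7) gives $\|P_x-A_x\|_{0,2j+1}\ge\varepsilon/4$.

2\) Let $w$ run over the $M=m^j$ words of length $j$. The sets $f_\omega X$ cover $X$. We can therefore choose $M$ words $u$, of a common length at most $Cj$, whose points $f_ux$ are at least $1/(2M)$ apart.

For fixed $w$, the points $f_{uw}x$ are at least $q^{-j}/2$ apart. For fixed $u$, they are at least $cq^{-j}$ apart. To see this, let the integers $n_i$ with $|n_i|<m$ be not all zero. Then $\sum_{i<j}n_im^iq^{j-1-i}$ is not divisible by $m^{i_0+1}$, where $i_0$ is the first index with $n_{i_0}\ne0$, and so it is a nonzero integer.

Let $\psi_n$ be the hat functions of a grid of mesh $2\varepsilon$, where $\varepsilon=cq^{-j}$ and $c$ is small. Put $\varphi=\sum_n\pm\psi_n$ with independent fair signs. The matrix $\Phi(u,w)=\varphi(f_{uw}x)$ equals $\sum_n\pm\Psi_n$, where each $\Psi_n$ has at most one nonzero entry in each row and column.

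We have $1/2\le\sum\psi_n^2\le1$. So $\sum\Psi_n\Psi_n^T$ and $\sum\Psi_n^T\Psi_n$ are diagonal with entries at most $M$. The inequality for matrix Rademacher series ([16], Theorem 1.5) then gives $\mathbf P(\|\Phi\|_{\rm op}\ge t)\le2Me^{-t^2/(2M)}$. Also, the sum of the squared entries of $\Phi$ is at most $M^2$ and has mean at least $M^2/2$.

Hence for some choice of signs this sum is at least $M^2/4$, while $\|\Phi\|^2_{\rm op}\le CM\log M$. The squared Frobenius distance from $\Phi$ to any matrix of rank at most $N$ is then at least $M^2/4-CNM\log M$. This exceeds $M^2/9$ for a suitable $M$ of order $N\log N$. So some entry of $m^{|uw|}B/(2\varepsilon)$ differs from that of $\Phi$ by at least $1/3$. By (7), one of the words $uw0$, $uw1$ has relative error at least $c\varepsilon$. Finally, $q^{-j}=M^{-1-1/D}$. ∎

We now return to Bush–Mosteller models, beginning with the limit on what any automaton can achieve.

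**Theorem 3.** *Assume a)–c). Suppose that the $\lambda_\omega$, $\omega\in\Omega$, affinely span $X$ and that all entries of $x$ are positive. Then every automaton with $N$ states has $\operatorname{Err}(x)\ge\exp(-CN^{2/d})$, where $C$ depends on the model and on $x$.*

**Proof.** Choose events $0,1,\dots,d$ with affinely independent limit behaviors. The maps $f_{0i}$ and $f_{i0}$ differ by the constant vector $v_i=(1-a_0)(1-a_i)(\lambda_i-\lambda_0)$. Use affine coordinates with origin $x$ and basis $v_1,\dots,v_d$. For a polynomial $\varphi$, let $\|\varphi\|$ be the largest absolute value at $x$ of its partial derivatives of all orders, including order zero.

Let $J$ be the least integer with $\binom{J+d}{d}>N$, so that $J\le CN^{1/d}$. All polynomials below have degree at most $J$.

*A polynomial is not small at all reachable points.* Put $\nabla_i\varphi=\varphi(\cdot+v_i)-\varphi$. Taylor's formula gives $\|\nabla_i\varphi\|\le2\|\varphi\|$. Since $\partial_i=\sum_{n=1}^J(-1)^{n-1}\nabla_i^n/n$, we obtain $\|\partial_i\varphi\|\le2^J\|\nabla_i\varphi\|$. The polynomial

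$$T_i\varphi=\varphi\circ f_{0i}-\varphi\circ f_{i0}=(\nabla_i\varphi)\circ f_{i0}$$

has lower degree than $\varphi$. Composition with the fixed homothety $f_{i0}^{-1}$ multiplies the norm by at most $C^J$. Thus

$$\|\varphi\|\le\max\big(|\varphi(x)|,\ C^J\max_i\|T_i\varphi\|\big).$$

Iterate this inequality at most $J$ times. A product of at most $J$ operators $T_i$, applied to $\varphi$ and evaluated at $x$, is a signed sum of at most $2^J$ values $\varphi(f_ux)$. Hence

$$|\varphi(f_ux)|\ge C^{-J^2}\|\varphi\|\quad\text{for some word }u,\ |u|\le2J.\tag{8}$$

Also $P_x(u)\ge C^{-J^2}$, because after $t$ trials every entry of the behavior is at least $c(\min a_\omega)^t$.

*A polynomial can be estimated from $J$ events.* Start the model at any $y$, and let $w$ be the word of the first $t-1$ events. The matrix $Y_t$ with entries $\mathbf 1\{\gamma_t=\gamma,\ \beta_t=\beta\}/p(\gamma)$ has conditional mean $f_wy$. Extend the maps by formula c), and the coordinates affinely, to all matrices. Then $f_w^{-1}Y_t$ has conditional mean $y$, and its coordinates are bounded by $C^t$.

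Multiplying one coordinate from each of several successive trials gives an unbiased estimate of a monomial. So there is a linear map $\varphi\mapsto F_\varphi$ into the functions of $J$ events with

$$\int F_\varphi\,dP_y=\varphi(y),\qquad\sup|F_\varphi|\le C^{J^2}\|\varphi\|.$$

The space of polynomials has dimension greater than $N$. Choose $\varphi$ with $\|\varphi\|=1$ such that $F_\varphi$ has mean zero from each state of the automaton, and take $u$ from (8). Consider the indicator that the sequence begins with $u$, multiplied by $F_\varphi$ of the next $J$ events. Its mean is zero under $A_x$ and is $P_x(u)\varphi(f_ux)$ under $P_x$. Therefore $\|P_x-A_x\|_{0,3J}\ge C^{-J^2}$. ∎

To state the main theorem, form a directed graph on the pairs $(\gamma,\beta)$. Draw an arrow $(\gamma,\beta)\to(\gamma',\beta')$ if $\lambda_\omega(\beta'|\gamma')>0$ for some $\omega=(\gamma,\beta,\sigma)\in\Omega$. For each closed communicating class $\Gamma$ of this graph, let $X_\Gamma$ be the face of $X$ consisting of the behaviors that vanish outside $\Gamma$. These faces are nonempty, disjoint and absorbing. Call a behavior *pure* if all its entries are 0 or 1.

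**Theorem 4.** *Assume a)–c). For every large $N$ there is an automaton with at most $N$ states such that:*

1) *$\operatorname{Err}(x)\le\exp(-cN^{2/d})$ for all $x\in X$. The laws of $\xi(t)$ and $\tilde\xi(t)$ converge as $t\to\infty$. The Kantorovich distance between them is at most $\exp(-cN^{2/d})$ at all times and in the limit.*
2) *The ergodic sets of $\xi(t)$ and the recurrent classes of the automaton both correspond one-to-one to the closed classes $\Gamma$. The recurrent classes are aperiodic.*
3) *The absorbing states of the automaton correspond one-to-one to the pure absorbing behaviors of $\xi(t)$.*

The automaton is an urn scheme in the spirit of stimulus sampling [7]. Each ball is read at most once, and the urns are refilled using a law of limited independence. That law is a variant of Bernstein's example of dependent events whose proper subfamilies are independent; see [17] for such laws.

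**Proof.** Fix an integer $b$ with $\alpha^b\le1/3$. Let $J$ be the largest integer for which $k=b(J+1)$ satisfies $(k+1)^d\le N$. Divide the places $1,\dots,k$ into $J+1$ blocks of size $b$.

*The refilling law.* Let $0<a\le\alpha$ and $\tau=a^b$. Select each place of a block independently with probability $a$. The selected set has law $\tau\delta+(1-\tau)\nu$, where $\delta$ is the unit mass at the whole block and $\nu$ is a probability measure on its proper subsets. On the subsets $I\subset\{1,\dots,k\}$ define

$$\Lambda_a=(\tau\delta+(1-\tau)\nu)^{\otimes(J+1)}-\tau^{J+1}(\delta-\nu)^{\otimes(J+1)}.\tag{9}$$

A product with $i$ factors $\nu$ has coefficient $\tau^{J+1-i}(1-\tau)^i-(-1)^i\tau^{J+1}$. This is zero for $i=0$, and at least half its first term for $i\ge1$. So $\Lambda_a$ is a probability measure. It gives mass zero to the full set and mass at least $\frac12\min(a,1-a)^k$ to every other set.

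Any $J$ places miss some block, and $\delta-\nu$ has total mass zero. Hence any $J$ places belong to $I$ independently, each with probability $a$. In terms of falling factorials,

$$\mathbf E\,(|I|)_i=(k)_i\,a^i\qquad(i\le J).\tag{10}$$

*The automaton.* For each stimulus $\gamma$ there is an urn with $k$ places, each holding a ball labeled by a reaction. Under $\pi_x$ the labels are independent, with law $x(\cdot|\gamma)$ in urn $\gamma$. A trial has two stages.

- One ball is drawn uniformly from each urn and removed. The stimulus $\gamma$ is chosen with probability $p(\gamma)$. The ball from urn $\gamma$ is read, and its label is the reaction. The outcome is chosen as in a), and the resulting event $\omega$ is emitted.
- Each urn $\gamma'$ is refilled independently. A set $I$ is chosen from $\Lambda_{a_\omega}$. Its places are filled by sampling without replacement from the $k-1$ remaining balls, which is possible because $|I|<k$. The unused balls are discarded. The other places receive new balls with independent labels of law $\lambda_\omega(\cdot|\gamma')$.

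The order of the balls does not affect these rules. We may therefore take as the state the number of balls with each label in each urn. This gives at most $(k+1)^d\le N$ states.

*Few of the present balls will ever be drawn.* Start from any contents and fix one urn. We claim that

$$\mathbf P(\text{at least }J\text{ of its initial balls are ever drawn})\le\varepsilon_J:=\alpha^{J(J-1)/2}(1-\alpha)^{-J}.\tag{11}$$

Prescribe $J$ distinct balls and times $1\le t_1<\dots<t_J$ at which they are to be drawn. Consider a trial after which $i$ of them must still be present. Given that none of these $i$ is drawn, and given the event $\omega$, (10) shows that all of them are kept with probability

$$\frac{\mathbf E\,(|I|)_i}{(k-1)_i}=a_\omega^i\,\frac{k}{k-i}.$$

If the trial is not at a prescribed time, the draw avoids these balls with probability $(k-i)/k$. The trial then meets the requirements with conditional probability at most $\alpha^i$. At time $t_j$ the prescribed ball is drawn with probability $1/k$, and the bound is $\alpha^i/(k-i)$ with $i=J-j$.

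The product of these bounds is $\alpha^{\sum(t_j-1)}/(k)_J$. Summing over the $(k)_J$ choices of balls and over the times proves (11).

*The error of one trial.* Start from $\pi_x$ and condition on the first event $\omega$. The undrawn labels are still independent with laws $x(\cdot|\gamma')$. Given the sets $I$, the labels after refilling are therefore independent, with law $x(\cdot|\gamma')$ inside $I$ and $\lambda_\omega(\cdot|\gamma')$ outside.

Averaging these product laws over the first term of (9) gives independent labels of law $(f_\omega x)(\cdot|\gamma')$. The second term changes the law of one urn by a signed measure

$$-\tau^{J+1}\,\chi_1\otimes\dots\otimes\chi_{J+1},$$

where $\chi_i$ concerns the labels in block $i$, has total mass zero, and has norm at most 2. Change the urns one at a time. The law of all the labels then differs from the one defining $\pi_{f_\omega x}$ by $|\mathcal C|$ terms. Each term is such a product for one urn, multiplied by a probability measure for the other urns.

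Consider the effect of one term on the next $n$ trials. Let the *record* of these trials list the events, all movements of balls, the sets $I$, and the labels of the new balls. Given the starting labels, the probability of a record is a product of two factors. One does not depend on those labels. The other is the indicator that they agree with the reactions read from the starting balls.

If a record reads no starting ball of block $i$, its signed weight is zero, since $\chi_i$ has total mass zero. Every other record draws at least $J+1$ starting balls of the urn. By (11), the total absolute weight of the records is at most $(2\tau)^{J+1}\varepsilon_J\le\varepsilon_J$.

Thus the output after $\omega$ has a law within $|\mathcal C|\varepsilon_J$ of $A_{f_\omega x}$. The first event has exactly the probabilities $p_\omega(x)$. By induction,

$$\|P_x-A_x\|_{0,n}\le n\,|\mathcal C|\,\varepsilon_J\qquad\text{for all }x,n.\tag{12}$$

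*The recurrent classes.* Regard a ball with label $\beta$ in urn $\gamma$ as the pair $(\gamma,\beta)$. The automaton cannot leave the set $S_\Gamma$ of states in which all balls belong to $\Gamma$. Fix an event $\omega_\Gamma$ whose pair lies in $\Gamma$. Fix also a state $s_\Gamma\in S_\Gamma$ that can result from replacing all the balls after this event. Put $n_0=|\mathcal C||\mathcal R|+1$.

Suppose a state contains a ball from which the graph leads to $\Gamma$. Then it can reach $s_\Gamma$ in exactly $n$ steps, for every $n\ge n_0$. To do so, follow a path of the graph until a ball with the pair of $\omega_\Gamma$ appears. Keep that ball while drawing others for as long as necessary. Then read it, emit $\omega_\Gamma$, and replace all the balls.

Every state contains such a ball for some $\Gamma$. Hence each $S_\Gamma$ contains exactly one recurrent class, this class is aperiodic, and there are no others.

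Every possible transition has probability at least $e^{-Ck}$. So in any $n_0$ steps the automaton enters $\bigcup S_\Gamma$ with probability at least $e^{-Ckn_0}$. From anywhere in $S_\Gamma$ it arrives at $s_\Gamma$ in $n_0$ steps with at least the same probability. By Doeblin's argument there is a time $T=\lceil e^{C'k}\rceil$ after which the law of the state is within $e^{-k^2}$ of its limit, whatever the initial law.

*Assertion 1).* Let $q$ be a common multiple of the periods in (3). For $t\le T+q$ use (12). For larger $t$, take $t'\in[T,T+q]$ congruent to $t$ modulo $q$. Under $A_x$, the laws of the $l$ events after $t$ and after $t'$ differ by at most $2e^{-k^2}$. Under $P_x$ they differ by at most $C\theta^T$, by (2) and (3). Hence for all $t,l$,

$$\|P_x-A_x\|_{t,l}\le(T+q+l)\,|\mathcal C|\,\varepsilon_J+2e^{-k^2}+C\theta^T\le l\,e^{-cJ^2}.$$

Since $J\ge cN^{1/d}$, this proves the bound on $\operatorname{Err}$. Inequality (1) with $l=J^2$ gives the bound on the Kantorovich distance.

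For each $l$, the law of the last $l$ outputs converges as $t\to\infty$. So the law of $\tilde\xi(t)$ converges. The law of $\xi(t)$ is the limit of these laws as $N\to\infty$, uniformly in $t$, and so it converges too.

*Assertion 2).* It remains to find the ergodic sets. The limiting law of $\tilde\xi(t)$ is a mixture of measures $\mu_{\Gamma,N}$, one for each recurrent class. It equals $\mu_{\Gamma,N}$ when $x\in X_\Gamma$. By 1), $\mu_{\Gamma,N}$ tends as $N\to\infty$ to an invariant measure $\mu_\Gamma$ of $\xi(t)$, carried by $X_\Gamma$. Every limiting law of $\xi(t)$ is a mixture of the $\mu_\Gamma$.

An absorbing set carries such a limiting law, and so it contains the support of some $\mu_\Gamma$. These supports are disjoint. They are absorbing because $p_\omega$ and $f_\omega$ are continuous. They are therefore exactly the ergodic sets.

*Assertion 3).* A behavior $x$ is absorbing exactly when $\lambda_\omega=x$ for every event possible at $x$. If such an $x$ is pure, the state in which each urn holds only the reaction prescribed by $x$ is absorbing. Conversely, any trial may replace all the balls. So a state can be absorbing only if every event possible from it has a pure limit behavior that describes the state itself. This behavior is then absorbing. ∎

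Randomized memory is essential for the rate in Theorem 4. Suppose that $x$ and all the $\lambda_\omega$ have positive entries and that the $\lambda_\omega$ are not all equal. High powers of two maps with different fixed points send $X$ to disjoint sets. There are therefore $N+1$ words of a common length $O(\log N)$, each of probability at least $N^{-C}$, that lead to behaviors at least $N^{-C}$ apart.

Now let an $N$-state automaton have a fixed initial state, and let its next state be determined by its present state and the event, as in [1]. Two of these words lead it to the same state, and hence to the same law of the next event. The true laws of the next event differ by at least $cN^{-C}$. Such an automaton therefore has $\operatorname{Err}(x)\ge N^{-C'}$ for large $N$.
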